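# Invertible Linear Mappings of n-gram Counts: Orbit Equivalent Irreducible Shifts of Finite Type Are Flip Conjugate

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Mappings between strings are often studied through their effect on n-gram counts. In the regression framework of Cortes, Mohri and Weston (2007), a matrix predicts the counts of the output from features of the input, and an Euler circuit of a De Bruijn graph turns the prediction into a string. It is natural to ask what such a hypothesis can express. In particular, when can one language be translated into another, without loss, by linear mappings of n-gram counts?

Invertible sliding-window codes are translations of this kind, and so is reversal. There are many others, because counts of a fixed order do not determine a string. Fix any set $J$ of positive integers and exchange the words

$$1\,0^{j}\,2\,0^{j+1}\,3\ \longleftrightarrow\ 1\,0^{j+1}\,2\,0^{j}\,3\qquad(j\in J)$$

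wherever they occur. Only finitely many of these exchanges affect the counts of a given order, so the mapping is linear at every order. Yet it need not be local, or even computable.

This paper shows that this freedom never connects a new pair of languages, when the languages are the circular strings of irreducible shifts of finite type. If a length-preserving bijection between two such languages is linear in both directions and at all orders, then the shifts are related by an invertible sliding-window code, possibly followed by reversal.

The same statement settles a classical problem of symbolic dynamics: two irreducible shifts of finite type are topologically orbit equivalent if and only if they are conjugate up to reversal, that is, *flip conjugate*. This was known when the orbit equivalence displaces time by a bounded amount (Boyle, 1983; Boyle and Tomiyama, 1998). Without that restriction, Boyle and Handelman (1996) obtained the weaker conclusion of flow equivalence.

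The paper is organized as follows. Section 1.2 states the theorem. Section 1.3 introduces the graphs and matrix operations used. Section 1.4 converts a linear bijection into an equivalence of polynomial matrices. Section 1.5 converts that equivalence into a code. Section 1.6 compares the result and its methods with earlier work.

## 1.2 General Formulation

A *shift of finite type* $X\subseteq\Sigma^{\mathbb Z}$ is the set of bi-infinite strings avoiding a finite list of words, together with the left shift $\sigma$. For large $n$, it is the set of paths in the De Bruijn graph whose edges are the n-grams occurring in $X$. It is *irreducible* if that graph is strongly connected, and *mixing* if its cycle lengths also have greatest common divisor one.

A *conjugacy* is a homeomorphism commuting with $\sigma$, or equivalently an invertible sliding-window code. An *orbit equivalence* is a homeomorphism sending orbits onto orbits. The reversal of $Y$ is denoted by $Y^R$. See Lind and Marcus (1995) for background.

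A *circular string* of $X$ is a finite orbit, and its length is its cardinality. For a circular string $x$, let $\Phi_n(x)$ be the vector of its n-gram counts, read cyclically. A mapping $f$ between circular strings is *linear* if for every $m$ there are an $n$ and a real matrix $\mathbf W$ such that

$$\Phi_m(f(x))=\mathbf W\,\Phi_n(x)\qquad\text{for all }x. \tag{1.1}$$

The *unital ordered cohomology* of $X$ is the group $C(X,\mathbb Z)/\{\varphi-\varphi\circ\sigma\}$. Its positive cone consists of the classes of non-negative functions, and its unit is the class of $1$.

**Theorem 1** *For irreducible shifts of finite type $X$ and $Y$, the following are equivalent.*

*(a) There is a length-preserving bijection $f$ between their circular strings such that $f$ and $f^{-1}$ are linear.*

*(b) $X$ and $Y$ are orbit equivalent.*

*(c) $X$ and $Y$ have isomorphic unital ordered cohomology.*

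*(d) $X$ is conjugate to $Y$ or to $Y^R$.*

Since $\sigma$ and $\sigma^{-1}$ have the same orbits and coboundaries, (d) implies (b) and (c). An orbit equivalence preserves the cardinality of orbits and pulls locally constant functions back to locally constant functions, so (b) implies (a).

A positive homomorphism from the cohomology to $\mathbb Z$ is an integer-valued invariant measure, hence a finite sum of counting measures on circular strings. The circular strings are thus the indecomposable such homomorphisms. An isomorphism in (c) therefore induces a bijection as in (a).

It remains to prove that (a) implies (d). This is immediate if $Y$ is a single orbit, so we assume that $X$ and $Y$ are infinite.

## 1.3 Graphs and Matrices

### 1.3.1 Presentations and Moves

Inequalities between power series are coefficientwise, and $c^*$ denotes $(1-c)^{-1}$. A *presentation* is a square matrix $M=I-A$ over $\mathbb Z[[t]]$ with $A\ge0$ and $A(0)$ nilpotent. Its graph has an edge of length $\ell$ from $i$ to $j$ for each term $t^\ell$ of $A_{ij}$, counted with multiplicity. We identify $M$ with $M\oplus I$.

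A polynomial presentation defines a shift of finite type $X_M$, up to conjugacy. Its points are bi-infinite paths with an integer time attached to each visit to a vertex, consecutive times differing by the length of the edge. On a strongly connected graph, two length functions with the same sums on cycles differ by a potential, and so define conjugate shifts. We have

$$\det M=\prod_x(1-t^{|x|}), \tag{1.2}$$

where $x$ runs over the primitive closed paths up to rotation, called *cycles* below. The same identity holds for monomial weights in several variables.

To *prolong* an edge $e:i\to j$ forwards, where $i\ne j$, is to replace it by all the composites $ee'$ with $e'$ leaving $j$. This adds $t^{|e|}$ times row $j$ to row $i$, and preserves the conjugacy class of $X_M$. Backward prolongation acts on columns in the same way.

A *move* adds to one row a combination of the other rows, or does the same for columns. It is *positive* if its multipliers are non-negative.

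**Lemma 2** *A positive move with polynomial multipliers between two presentations is a finite sequence of prolongations.*

**Proof** Suppose that $\gamma_j$ times row $j$ is added to row $i$, for $j\neq i$. Then $A_{ij}-\gamma_j+\sum_l\gamma_lA_{lj}\ge0$. Let $m$ be the least degree occurring in the $\gamma_j$. Among the indices where it occurs, choose $j$ receiving no edge of length zero from the others. Then $t^m\le A_{ij}$. Prolong that edge and repeat. ■

**Lemma 3** *Let $Y$ be an irreducible shift of finite type with at least three circular strings of length less than $K$. It has a polynomial presentation on at least three vertices in which:*

- *the edges shorter than $K$ are loops at distinct vertices;*
- *every ordered pair of vertices, equal or not, is joined by at least two edges of length at least $K$.*

*It can be obtained from any De Bruijn graph of sufficiently large order by prolongations and deletions of vertices without incoming edges.*

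**Proof** For large order, the cycles shorter than $K$ are vertex-disjoint. Prolongation preserves this, since it only removes visits to vertices. Prolong all non-loop edges shorter than $K$, shortest first. This terminates and gives the first property.

Next, remove each vertex without a loop by prolonging its incoming edges. The remaining graph is strongly connected and has a loop at every vertex. Prolonging an edge $i\to j$ now retains an edge $i\to j$ and adds an edge $i\to l$ for each edge $j\to l$ with $l\ne j$. Repetition gives the second property. ■

### 1.3.2 Equivalences and Their Discrepancy

We will need to keep track of words in elementary matrices. The *Steinberg group* $\mathrm{St}_k(R)$ of a commutative ring has generators $x_{ij}(a)$, for distinct $i,j\le k$. They are additive in $a$ and satisfy $[x_{ij}(a),x_{jl}(b)]=x_{il}(ab)$ for $i\neq l$. Moreover, $x_{ij}(a)$ commutes with $x_{ml}(b)$ when $j\ne m$ and $i\ne l$.

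Let $\mathrm{St}(R)$ be the direct limit, and $K_2(R)$ the kernel of its map to $\mathrm{GL}(R)$. We use the following standard facts (Milnor, 1971; Weibel, 2013, III.5).

- An element of $\mathrm{St}_k(R)$ with identity matrix commutes with $\mathrm{St}_k(R)$ inside $\mathrm{St}_{k+1}(R)$. Thus $K_2(R)$ is central.
- Conjugation by $\mathrm{GL}(R)$ lifts to $\mathrm{St}(R)$ and fixes $K_2(R)$. Diagonal matrices rescale the generators, and permutation matrices relabel them.

If a word $y$ with matrix $Y$ avoids the index $l\notin\{i,j\}$, the relations give

$$y\,x_{ij}(ab)\,y^{-1}=\Big[\prod_{u\ne l}x_{ul}(Y_{ui}\,a),\ \prod_{u\ne l}x_{lu}\big(b\,(Y^{-1})_{ju}\big)\Big]. \tag{1.3}$$

An *equivalence* from $M$ to $N$ is a pair $g=(e,e')\in\mathrm{St}(R)^2$ whose matrices satisfy $EME'=N$. Moves define equivalences, and equivalences compose by $(e_2,e_2')(e_1,e_1')=(e_2e_1,e_1'e_2')$. The *discrepancy* of a self-equivalence of an invertible matrix $V$ is

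$$\kappa(g)=(V^{-1}eV)\,e'\in K_2(R). \tag{1.4}$$

By centrality, $\kappa$ is multiplicative. It is unchanged when $g$ is conjugated by an equivalence from $V$ to another matrix.

For $V=\mathrm{diag}(d_1,\dots,d_m,1,1,\dots)$, call

$$\tau_{ij}(a)=\big(x_{ij}(d_ia),\,x_{ij}(-ad_j)\big)$$

a *trivial pair*. It is a self-equivalence, and its discrepancy is trivial when $V$ is invertible.

**Lemma 4** *Let $R$ be a domain and let the $d_i$ be non-zero. Suppose that $g$ is a self-equivalence of $V$ and that row $i$ of $E-I$ is divisible by $d_i$ for every $i$. Then $g=(1,z)\tau$, where $z\in K_2(R)$ and $\tau$ is a product of trivial pairs.*

**Proof** Such self-equivalences form a group containing the trivial pairs. Take an unused index $v$. Left multiplication by the pairs $\tau_{vi}((E^{-1})_{1i})$ makes $E_{v1}=1$. A pair $\tau_{1v}$ then makes $E_{11}=1$, pairs $\tau_{j1}$ clear the first column, and pairs $\tau_{1j}$ on the right clear the first row. Repeat for the indices $2,\dots,m$.

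The remaining matrix $E$ is supported on indices greater than $m$. By relabeling, it is represented by a word on such indices, which trivial pairs remove. Now $E=I$, so $E'=I$, and the pair is $(z_1,z_2)\in K_2(R)^2$. Relabeling $z_1$ shows that $(z_1,z_1^{-1})$ is also a product of trivial pairs. ■

For a unit $u=1-ab$, the Dennis–Stein symbol $\langle a,b\rangle\in K_2(R)$ is defined by

$$x_{21}(-b/u)\,x_{12}(-a)\,x_{21}(b)\,x_{12}(a/u)=\langle a,b\rangle\,h_{12}(u), \tag{1.5}$$

where $h_{12}(u)$ is the standard lift of $\mathrm{diag}(u,u^{-1})$. The symbols satisfy $\langle a,1\rangle=1$ and

$$\langle a,b\rangle=\langle b,a\rangle^{-1},\quad\langle a,b\rangle\langle a,c\rangle=\langle a,b+c-abc\rangle,\quad\langle a,bc\rangle=\langle ab,c\rangle\langle ac,b\rangle. \tag{1.6}$$

For a nilpotent ideal $\mathfrak a$, the symbols with $a\in\mathfrak a$ generate the kernel of $K_2(R)\to K_2(R/\mathfrak a)$ (Weibel, 2013, III.5.11).

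Put $\Lambda_j=\mathbb Z[t]/(t^j)$. For $u\in1+t\mathbb Z[[t]]$, put $\{u\}=\langle t,(1-u)/t\rangle$. This is multiplicative in $u$, and its image over $\Lambda_j$ depends only on $u$ modulo $t^{j+1}$.

**Lemma 5** *For $j\ge3$, the kernel of $K_2(\Lambda_j)\to K_2(\Lambda_{j-1})$ is generated by $\{1-t^j\}$, whose order divides $j$.*

**Proof** Let $a\in(t^{j-1})$. By the third relation of (1.6), $\langle a,\cdot\rangle$ is trivial on $(t^2)$. By the second, it is therefore additive. It is trivial at $1$, so the kernel is generated by the symbols $\langle t,a\rangle$, which are additive in $a$. Finally, the third relation gives $\langle t^{j-1},t\rangle^j=\langle1,t^j\rangle=1$. ■

### 1.3.3 Orientation

Let $X_M$ be infinite and mixing, and put $\Delta=\det M$. By the Perron–Frobenius theorem, $\Delta$ has a simple zero $\rho\in(0,1)$ and no other zero in $|t|\le\rho$. The number of cycles of length $j$ is asymptotic to $\rho^{-j}/j$.

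Let $V$ be a presentation with determinant $\Delta$ whose entries converge beyond $\rho$. Then $V(s)^{-1}\ge0$ for $0\le s<\rho$. The adjugate of $V(\rho)$ is therefore non-negative, and it is non-zero because the zero is simple. Thus the left kernel of $V(\rho)$ is spanned by a non-negative vector $\ell_V$.

An equivalence from $V$ to $V'$ is *oriented* if $\ell_{V'}E(\rho)$ is a positive multiple of $\ell_V$. Positive moves and their inverses are oriented.

## 1.4 From Linear Mappings to Matrix Equivalences

This section extracts from (1.1) an equivalence whose discrepancy vanishes in low degree.

**Proposition 6** *Assume (a). There are integers $d\ge1$ and $K\ge3$, and polynomial presentations $M$ and $N$, such that $N(t^d)$ presents $X$, $M(t^d)$ presents $Y$ or $Y^R$, and the following hold.*

*(H1) $X_N$ is irreducible. $X_M$ is mixing and has circular strings of every length at least $K$.*

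*(H2) $M\equiv N\equiv\mathrm{diag}(1-t^{p_1},\dots,1-t^{p_m},1,\dots,1)$ modulo $t^K$, with $m\ge1$ and $1\le p_i<K$.*

*(H3) There is an oriented equivalence from $M$ to $N$ over $\mathbb Z[t]$ whose reduction modulo $t^K$ has trivial discrepancy.*

The proof uses a known property of the generic determinant.

**Lemma 7** *Let $P$ be a polynomial ring over $\mathbb Z$, and let $U$ be a $k\times k$ matrix of distinct variables of $P$, with $k\ge2$. If a square matrix $N$ over $P$ has $\det N=\det U$, then $\operatorname{coker}N$ is isomorphic to $\operatorname{coker}U$, $\operatorname{coker}U^\top$, or $P/(\det U)$.*

**Proof** The ring $P/(\det U)$ is a normal domain. Its divisor class group is infinite cyclic, generated by $\operatorname{coker}U$, with inverse $\operatorname{coker}U^\top$ (Bruns and Vetter, 1988). Over this ring, $\operatorname{coker}N$ is maximal Cohen–Macaulay of rank one. It is therefore divisorial, of some class $j$.

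Invert a minor of order $k-2$. The determinant becomes a unit times $ad-bc$, and the module becomes $(a,b)^{|j|}$ or $(a,c)^{|j|}$. At the prime $\mathfrak p=(a,b,c,d)$ it needs $|j|+1$ generators, which forces $ad-bc\in\mathfrak p^{|j|+1}P_{\mathfrak p}$. Thus $|j|\le1$. ■

**Proof of Proposition 6** Let $d$ be the period of $Y$, and let $Y_0$ be the mixing shift given by $\sigma^d$ on one cyclic class. Choose $K\ge3$ so that $Y_0$ has cycles of all lengths at least $K$ and at least three shorter cycles. Apply Lemma 3 to obtain a graph $H$ presenting $Y_0$.

Give each edge $a$ of $H$ its own variable $z_a$. Let $P=\mathbb Z[z]$ and $\mathbf M=I-T(z)$, where $T(z)$ is the weighted adjacency matrix. After an integral affine change of variables, $\mathbf M$ is a matrix of distinct variables.

*Transport of weights.* The number of times the cycle $f(x)$ uses $a$ is the sum along $x$ of a real edge function $w_a$ on a De Bruijn graph of $X$. These sums are non-negative integers. Let $\pi(v)$ be the least weight of a path from a fixed root to $v$. For $e:v\to v'$, replace $w_a(e)$ by $w_a(e)+\pi(v)-\pi(v')$. The new function is non-negative, integer-valued, and has the same sums on cycles.

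Give $e$ the weight $\prod_az_a^{w_a(e)}$. Apply Lemma 3 to this graph with any suitable threshold, multiplying weights under prolongation. We obtain a graph $G$ with weighted matrix $\mathbf N=I-A(z)$. Since $f$ is a bijection, (1.2) gives $\det\mathbf N=\det\mathbf M$.

*Exclusion of the third case of Lemma 7.* Give the edges of $G$ independent variables, and transport them through $f^{-1}$ in the same way. This gives weights on a graph $H'$ whose edges are the paths of some fixed length in $H$. By Lemma 7, the corank of the matrix of $H'$ is at most that of the matrix of $G$ at every complex point.

Choose $z$ with non-zero coordinates and $T(z)=I$. This is possible because every entry of $T$ contains at least two variables. Evaluate the variables of $G$ at the weights of its edges at $z$. The cycles of $H'$ then have the same weights as when each edge carries the weight of its first edge in $H$. These two weightings differ by a diagonal conjugation. Passing from paths to their first edges preserves the corank, since $I-AB$ and $I-BA$ have equal corank.

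Hence $\mathbf N(z)$ has corank at least that of $\mathbf M(z)=0$, which is at least three. Its cokernel is therefore not cyclic. Replacing $H$ and $Y$ by their reversals if necessary, we have $\operatorname{coker}\mathbf N\cong\operatorname{coker}\mathbf M$.

*Short cycles.* Let $y_1,\dots,y_m$ be the variables of the short loops of $H$, and let $\mathfrak s$ be the ideal generated by the other variables. Modulo $\mathfrak s$, the graph $G$ has exactly $m$ cycles, of weights $y_i$. Being finite in number, they are simple and disjoint. Mark one vertex on each.

At each unmarked vertex in turn, prolong forwards the incoming edges with weights outside $\mathfrak s$, then prolong backwards the outgoing ones. This isolates the vertex modulo $\mathfrak s$. At the point where all $y_i=1$ and the other variables vanish, the corank is $m$. So no edge outside $\mathfrak s$ joins distinct marked vertices. After renumbering and padding,

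$$\mathbf N\equiv\mathbf M\equiv\mathrm{diag}(1-y_1,\dots,1-y_m,1,\dots,1)\pmod{\mathfrak s}. \tag{1.7}$$

Nonsingular square matrices with isomorphic cokernels become equivalent under invertible matrices after identity blocks are added (Fitting, 1936). Thus $\mathbf N=E\mathbf ME'$ with $E,E'$ invertible over $P$. By (1.7), the off-diagonal entries of row $i$ of $E$ vanish modulo $(\mathfrak s,1-y_i)$. Its diagonal entry is therefore a unit $\varepsilon_i=\pm1$ of that quotient.

*Signs.* Consider the point where $y_i=1$ and all other variables vanish. Join it by a segment to the point $z_a=\rho^{|a|}$, and rescale the points of the segment so that $T(z)$ has spectral radius one. Along this path, the first positive zero of $s\mapsto\det\mathbf M(sz)$ is a simple zero at $s=1$.

As in Section 1.3.3, both $\mathbf M(z)$ and $\mathbf N(z)$ then have one-dimensional left kernels spanned by non-negative vectors. The sign by which $E(z)$ relates them is continuous along the path, and it starts at $\varepsilon_i$. All the $\varepsilon_i$ thus equal the sign at the common endpoint. Negate $E$ and $E'$ if necessary to make this sign positive. If their determinants are $-1$, append a diagonal entry $-1$ to both.

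Matrices of determinant one over $P$ are stably products of elementary matrices (Bass et al., 1964). So $(E,E')$ lifts to an equivalence $g$. By Lemma 4, its reduction modulo $\mathfrak s$ is $(1,\zeta)\tau$ with $\zeta\in K_2(\mathbb Z[y])$. Replace $g$ by $(1,\zeta^{-1})g$.

Finally, substitute $z_a=t^{|a|}$ to obtain $M$ and $N$. This sends $\mathfrak s$ into $(t^K)$, which gives (H2) and (H3). Since $f$ preserves length, the cycles of $N(t^d)$ have their original lengths. Hence $N(t^d)$ presents $X$, and (H1) holds. ■

## 1.5 From Matrix Equivalences to Codes

A conjugacy between $X_M$ and $X_N$ induces one between the shifts presented by $M(t^d)$ and $N(t^d)$. Theorem 1 therefore follows from the next result.

**Theorem 8** *If polynomial presentations $M$ and $N$ satisfy (H1)–(H3), then $X_M$ and $X_N$ are conjugate.*

We first bring $M$ and $N$ to the same diagonal matrix by operations on power series. Truncating these operations gives polynomial presentations close to that matrix. We join them by small moves, and finally remove the negative coefficients that the small moves may introduce.

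### 1.5.1 Operations on Power Series

For $\rho<r<1$, let $B_r$ be the ring of integer power series with finite norm $\|a\|=\sum_j|a_j|r^j$. The norm of a matrix is the sum of the norms of its entries. A series of small norm has no terms of low degree. By extracting a suitable power of $t$, one can factor it as

$$a=a_1a_2,\qquad\|a_1\|,\|a_2\|=O(\|a\|^{1/2}). \tag{1.8}$$

We use three operations on presentations. The first two are positive moves between presentations and even permutations of the vertices.

The third applies to a vertex $i$ whose only edges are loops, with series $c+ab$. Here $a,b,c\ge0$, $c(\rho)<1$, and one of $a,b$ is $1$ or $t$. With a new vertex $v$, it is

$$\begin{pmatrix}1-c-ab&0\\0&1\end{pmatrix}\to\begin{pmatrix}1-c&-a\\-b&1\end{pmatrix}\to\begin{pmatrix}1-c&0\\0&1-abc^*\end{pmatrix}. \tag{1.9}$$

The first arrow subdivides loops, and the second consists of two positive moves. The resulting oriented equivalence is

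$$\omega(a,b)=\big(x_{vi}(bc^*)\,x_{iv}(-a),\ \ x_{vi}(-b)\,x_{iv}(ac^*)\big). \tag{1.10}$$

When $a=1$, we say that $c$ is *split off*.

**Lemma 9** *Suppose that a finite sequence of these operations over $B_r$ leads from a polynomial presentation $M$ to $V$. Then there are polynomial presentations $M_n\to V$ with $X_{M_n}$ conjugate to $X_M$. They are obtained from $M$ by the same words, with the multipliers replaced by polynomials converging to them.*

**Proof** Proceed one operation at a time. The approximations already constructed agree with their limit below some degree $m_n\to\infty$.

For a positive move, keep the terms of degree less than $m_n$ in the multipliers. Below that degree the result agrees with the limit, and from that degree on nothing is subtracted from $A$. The result is thus a presentation, and Lemma 2 applies.

For the first arrow of (1.9), subdivide only the loops shorter than $m_n$. Permutations need no change. ■

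### 1.5.2 A Common Diagonal Form

**Proposition 10** *Under (H1)–(H3), there are $r>\rho$ and sequences of operations over $B_r$ leading from $M$ and from $N$ to the same diagonal presentation $V$, with the following properties.*

*(i) One entry, at an index $h$, is $1-u$, where $u(\rho)=1$ and $u$ has infinitely many terms. The other entries are units of $B_r$.*

*(ii) The self-equivalence of $V$ induced by (H3) is $(1,z)\tau$, where $\tau$ is a product of trivial pairs and $z\in K_2(B_r)$ is trivial over every $\Lambda_n$.*

**Proof** We use finitely many series, each converging beyond $\rho$, and choose $r$ at the end. Throughout, $g$ denotes the induced equivalence between the two current matrices.

*Diagonalization.* Apply Gaussian elimination to the vertices other than vertex $1$. By irreducibility, every pivot is $1-c$ with $c(\rho)<1$, so the elimination consists of positive moves. Their multipliers vanish modulo $t^K$. The series $u$ left at vertex $1$ satisfies $u(\rho)=1$. We call it the *main series*; splitting off $c$ replaces it by $(u-c)c^*$.

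Split off $t^{p_i}$ at vertex $i$, for $i\le m$, on both sides. The two words used agree modulo $t^K$, so the discrepancy over $\Lambda_K$ stays trivial. All entries beyond the first $m$ are now $1$ modulo $t^K$. On those indices, permutations, and operations (1.10) with $a=1$ or $b=1$, reduce modulo $t^K$ to products of trivial pairs.

*Matching the entries.* Let $\nu_j(c)$ be the number of cycles of length $j$ of the one-vertex graph with loop series $c$. Then $c_j\le\nu_j(c)\le(c^*)_j$. The first inequality is an equality if all loops are longer than $j/2$.

We can therefore choose $1<\mu<1/\rho$ and $L>K+1$ so that, on both sides and for all $j\ge L$:

- the numbers $\nu_j$ of the other series sum to at most $\mu^j$;
- $\nu_j(u)\ge5\lceil\mu^j\rceil$;
- $\mu^j\ge\max(j,1/\rho)$.

At the indices beyond $m$, repeatedly split off a shortest loop until the remaining series have no terms of degree below $L$. By (1.2), each step removes exactly one cycle from the remaining series, so the process terminates. The isolated loops produced have the same lengths on both sides, and every length in $[K,L)$ occurs.

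Split off $C_0=\sum_{L\le j<2L}\lceil\mu^j\rceil t^j$ from both main series. The new main series dominate $4C_0C_0^*$, so their coefficients are at least $4\mu^j$ for all $j\ge L$. From each, split off a copy of each of the other remaining series of the opposite side. Then split off $C_1=\sum_{j\ge L}jt^j$ on both sides. The main coefficients are still at least $2\mu^j$.

All entries other than the main ones now agree up to order. The main entries then agree too, because the determinants do. After padding, an even permutation fixing the first $m$ indices makes the matrices equal.

*Scale.* Let $h$ be the main index and $\mathbf e_h$ the corresponding unit row. Since $g$ is oriented, $\mathbf e_hE(\rho)=\theta\,\mathbf e_h$ with $\theta>0$.

Every number in $(0,1)$ is $c(\rho)$ for some integer series $0\le c\le u$. Indeed, choose the coefficients greedily. Since $u_{j+1}\rho\ge1$ for $j\ge L$, the remainder never exceeds the unused tail of $u(\rho)$.

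Apply (1.9) to the main vertex, with $a=1$ on one side and $b=1$ on the other. The left word of (1.10) scales the null vector by $1/a(\rho)$. This multiplies $\theta$ by $(1-c(\rho))^{\pm1}$, with the sign of our choice. We can thus make $\theta=1$. The main series remains infinite.

*Discrepancy.* Consider (1.10) with $c=0$ at an entry $w=1-ab$ other than the main one. For $D=\mathrm{diag}(w,1)$ and $\omega(a,b)=(e,e')$, formula (1.5) gives

$$(D^{-1}eD)\,e'=\langle a/w,-b\rangle\,h_{12}(1/w).$$

By (1.6),

$$\kappa\big(\omega(1,ab)^{-1}\omega(a,b)\big)=\langle a/w,-b\rangle\langle1/w,-ab\rangle^{-1}=\langle a,-b/w\rangle=\langle a,b\rangle^{-1}.$$

Thus, using $a=t$ on the side of $M$ and $a=1$ on the side of $N$ multiplies the discrepancy of $g$ over $\mathbb Z[[t]]$ by $\{w\}$. It keeps the two matrices equal and leaves $\theta$ unchanged.

Apply this repeatedly to isolated loops of lengths $j=K+1,\dots,L-1$. By Lemma 5, we can make $\kappa(g)$ trivial over $\Lambda_{L-1}$. By the same lemma, we can successively choose $0\le c_j<j$, for $j\ge L$, so that $\kappa(g)\{1-c\}$ is trivial over every $\Lambda_n$, where $c=\sum_{j\ge L}c_jt^j$. Split $c$ off from $C_1$ on both sides, and apply the preceding construction with $w=1-c$.

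Choose $r$ so that all series used lie in $B_r$, the entries other than $1-u$ are units, and $\rho$ is the only zero of $\Delta$ in $|t|\le r$. An element of $B_r$ vanishing at $\rho$ is then divisible by $\Delta$: the quotient has finite norm, and has integer coefficients because $\Delta(0)=1$. Since $\theta=1$, row $h$ of $E-I$ is divisible by $1-u$. Lemma 4 gives $g=(1,z)\tau$, and the image of $z$ over $\Lambda_n$ is the discrepancy of $g$. ■

### 1.5.3 Decomposition into Small Moves

**Lemma 11** *Let $k\ge5$, and let $z\in\mathrm{St}_k(B_r)$ have identity matrix and trivial image in every $K_2(\Lambda_n)$. For each $\delta>0$, the element $z$ is a product in $\mathrm{St}_{k+3}(B_r)$ of words that have identity matrix, length bounded in terms of $k$ alone, and multipliers of norm less than $\delta$.*

**Proof** Call such words *small relations*, and let $m$ be large. For a commutative Noetherian ring of dimension one and $k\ge4$, an element of $\mathrm{St}_k$ that is stably trivial is trivial (van der Kallen, 1976). Hence $z$ is trivial in $\mathrm{St}_k(\Lambda_{2m})$, and is a product of conjugates of generators with multipliers in $t^{2m}B_r$.

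By (1.3), it is a product in $\mathrm{St}_{k+1}$ of generators with multipliers in $t^mB_r$. By additivity, we may assume that each multiplier has norm at most $r^m$.

Let $\mathcal G$ be the group of matrices of size $k+1$, congruent to $I$ modulo $t^m$, that are invertible over the *real* power series of finite norm. The partial products of our word, joined by segments, form a closed path in $\mathcal G$. This path is contracted by $G(t)\mapsto G(st)$, for $0\le s\le1$.

Every $G\in\mathcal G$ can be rounded to an integral matrix $RG$, where $R=I+\sum_{j\ge m}R_jt^j$ and the entries of $R_j$ lie in $[-\frac12,\frac12]$. It suffices to choose the $R_j$ successively. Thus $\|R-I\|=O(r^m)$ independently of $G$, and $RG$ is invertible over $B_r$.

Triangulate the contracting disk finely and round its vertices, leaving the original partial products unchanged. Each edge gives an integral quotient $Q=G'G^{-1}$ with $\|Q-I\|=O(r^m)$. By Gaussian elimination, (1.5) and (1.8), the matrix $Q\oplus(\det Q)^{-1}$ is represented by a word of bounded length with multipliers of norm $O(r^{m/2})$. Assign this word to the edge, and its inverse to the opposite edge.

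Each triangle now gives a small relation. Each original generator also differs from the product along its subdivided segment by small relations, since the vertices of that segment are all close to one another. So $z$ is a product of conjugates of small relations in $\mathrm{St}_{k+2}$. The conjugations disappear in $\mathrm{St}_{k+3}$. ■

We record another consequence of (1.3) and (1.8), obtained by conjugating by one generator at a time.

> $(\ast)$ In size at least five, the conjugate of $x_{ij}(\epsilon)$ by a word of bounded length with bounded multipliers is a word of bounded length whose multipliers tend to zero uniformly with $\|\epsilon\|$. Polynomial data give polynomial multipliers.

A *$\delta$-chain* is a finite sequence of integer polynomial matrices within distance $\delta$ of $V$, in which consecutive matrices differ by an elementary row or column operation with multiplier of norm less than $\delta$. Its members need not be presentations.

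**Proposition 12** *Let $M_n,N_n\to V$ be given by Proposition 10 and Lemma 9. After padding to a fixed size, for every $\delta>0$ and all sufficiently large $n$, the matrices $M_n$ and $N_n$ are joined by a $\delta$-chain.*

**Proof** Let $\widetilde B$ be the ring of norm-convergent sequences of integer polynomials. It maps onto $B_r$. Lemma 9 and (H3) give an equivalence over $\widetilde B$ from $(M_n)$ to $(N_n)$ that lifts $(1,z)\tau$.

Every trivial pair lifts to a self-equivalence of $(M_n)$. Indeed, let $v$ be an index beyond the size of $M_n$. One can add a multiple of any other row to row $v$, and then restore the matrix using column $v$. This lifts $\tau_{vj}$. The transposed construction lifts $\tau_{iv}$, and commutators give the other trivial pairs.

We may thus assume that the equivalence lifts $(1,z)$. Fix a size $k\ge5$ in which this holds, and pad to size $k+3$. Decompose $z$ by Lemma 11, with a sufficiently small bound on the multipliers, and lift the small relations to $\widetilde B$. What remains of the two words is a product of conjugates of generators whose multipliers are null sequences. By $(\ast)$, it is a product of such generators.

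Apply these words one generator at a time. Each lifted small relation has matrix tending to $I$ and partial products close to $I$. For large $n$, this gives a $\delta$-chain. ■

### 1.5.4 Restoring Positivity

Negative coefficients will be absorbed by a vertex with many loops. Let $C\ge0$ be a polynomial with $C(0)=0$, whose exponents have greatest common divisor one, and suppose that $C(s)=1$ for some $0<s<r$. By the renewal theorem, $(C^*)_js^j$ has a positive limit.

To a row $p$, a column $q$ and a matrix $F$ over $B_r$, associate

$$\begin{pmatrix}1-C&-p\\-q&I-F\end{pmatrix},\qquad S=F+qC^*p. \tag{1.11}$$

Call the first index $0$. Moves on the other indices act on the triple $(p,q,F)$, and they act on $I-S$ as the same moves. The triple is *admissible* if $I-S$ is a presentation and all entries of $p(s)$ and $q(s)$ are positive.

Admissibility is an open condition. Indeed, in every entry of $S$, the coefficient of $t^j$ is eventually at least a positive constant times $s^{-j}$. A perturbation of norm $\epsilon$ changes it by $O(\epsilon s^{-j})$, and changes no coefficient of low degree.

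**Lemma 13** *An admissible polynomial triple determines a conjugacy class of shifts, which depends only on $S$ and on $p,q$ modulo $1-C$. If $p,q,F\ge0$, it is the class presented by (1.11). A positive polynomial move between admissible triples preserves the class.*

**Proof** Put $q^{(m)}=q-(1-C)(qC^*)_{<m}$, where the subscript denotes truncation. This vector has no terms of degree below $m$. It is non-negative for large $m$, since $qC^*$ is eventually positive. The same holds for $p$.

Choose non-negative representatives $p,q$ modulo $1-C$, and put $F=S-qC^*p$, a polynomial matrix. Replacing $q$ by $q^{(m)}$ replaces $F$ by $F+(qC^*)_{<m}\,p$. For $m>\deg F$, this agrees with $S$ below degree $m$ and is non-negative from that degree on. Thus a non-negative triple with the given data exists.

For a non-negative triple, the replacement of $q$ by $q^{(m)}$ consists of positive moves using row $0$. The same holds for $p$ and column $0$. For large $m$, the results depend only on the classes modulo $1-C$. By Lemma 2, all non-negative triples with the given data present conjugate shifts.

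For the last assertion, Lemma 2 reduces a positive move on $I-S$ to prolongations. Each edge to be prolonged belongs to $F$ once $m$ is large. ■

**Proposition 14** *The shifts presented by $M_n$ and $N_n$ are conjugate for large $n$.*

**Proof** Let $J$ be the set of indices other than $h$, and write a matrix near $V$ as

$$Z=\begin{pmatrix}1-u_Z&-\alpha\\-\beta&D_Z\end{pmatrix}.$$

*Preparation.* We may assume that all entries of $\alpha$ and $\beta$ are non-zero for $Z=M_n$ and $Z=N_n$. To see this, successively isolate the vertices without incoming or without outgoing edges, and use each isolated vertex to subdivide a very long loop at $h$ near its midpoint. The graph is then strongly connected.

Prolonging an edge $h\to j$ backwards produces at least two such edges. Prolonging one of them forwards connects $h$ to all successors of $j$. Repeating this treats $\alpha$, and the transposed procedure treats $\beta$. These are boundedly many moves whose multipliers tend to zero, so Proposition 12 still applies.

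*The absorbing vertex.* The exponents of $u$ have greatest common divisor one, since $\rho$ is the only zero of $\Delta$ of that modulus. Also $u(r)>1$. We can therefore choose positive integers $a,b$ and a polynomial $C$ as above with $C+t^a+t^b\le u$.

Replace $h$ by vertices $i\to0\to o$ joined by edges of length zero. Edges from $J$ into $h$ now enter $i$, and edges from $h$ into $J$ now leave $o$. The loops $C$ are placed at $0$, and the other loops at $h$ become edges $o\to i$. This gives a triple $\widehat Z$ with

$$p_o=q_i=1,\quad F_{oi}=u_Z-C,\quad F_{oJ}=\alpha,\quad F_{Ji}=\beta,\quad F_{JJ}=I-D_Z,$$

and all other entries zero. These formulas define $\widehat Z$ for every $Z$ near $V$. When $Z$ is a polynomial presentation, $\widehat Z$ presents a conjugate shift.

Every elementary operation on $Z$ can be imitated on $\widehat Z$ without using the index $0$. An addition to row $h$ becomes an addition to row $o$. Adding $\epsilon$ times row $h$ to another row becomes adding $\epsilon$ times row $o$ and $\epsilon(1-C)$ times row $i$. Columns are treated with $i$ and $o$ exchanged. These operations produce the correct $S$, and the correct $p,q$ modulo $1-C$.

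*A word leading to admissible triples.* Let $\xi=t^m(1,\dots,1)$ be a row indexed by $J$. Put $A=\xi D_Z^{-1}$ and $B=D_Z^{-1}\xi^\top$. Let $w_Z$ consist of the following moves, where only the entries that change are shown.

1. Add $t^b$ times column $o$ to column $i$, and $\alpha$ times column $o$ to the columns $J$. Add $t^a$ times row $i$ to row $o$, and $\beta$ times row $i$ to the rows $J$. Then
$$p_i=t^b,\quad p_J=\alpha,\quad q_o=t^a,\quad q_J=\beta,\quad F_{oJ}=F_{Ji}=0,\quad F_{oi}=u_Z-C-t^a-t^b.$$
2. Subtract $A$ times the rows $J$ from row $o$. Then $q_o=t^a-A\beta$ and $F_{oJ}=\xi$.
3. Add $\xi$ times column $o$ to the columns $J$. Then $p_J=\alpha+\xi$ and $F_{oJ}=0$.
4. Subtract the columns $J$ times $B$ from column $i$. Then $p_i=t^b-(\alpha+\xi)B$ and $F_{Ji}=\xi^\top$.
5. Add $\xi^\top$ times row $i$ to the rows $J$. Then $q_J=\beta+\xi^\top$ and $F_{Ji}=0$.

Fix $m$ large. For $Z$ near $V$, the series $q_o$ and $p_i$ then stay close to $t^a$ and $t^b$. They are therefore positive at $s$, and $q_oC^*$, $C^*p_i$ and $q_oC^*p_i$ are non-negative. In particular, $\Omega=w_V\widehat V$ is admissible.

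Now let $Z$ be $M_n$ or $N_n$, with $n$ large. Then $A,B\ge0$. Step 1 consists of prolongations and gives a non-negative admissible triple. The triples arising in steps 2–5 have $F,p_J,q_J\ge0$, with every entry of $p_J$ and $q_J$ non-zero, so they are admissible as well.

By openness, this remains true when $A$ and $B$ are replaced by sufficiently long truncations. We make this replacement, with errors tending to zero in $n$. Each step then consists of positive polynomial moves or their inverses. By Lemma 13, $w_Z\widehat Z$ determines the conjugacy class of $X_Z$.

*Transport of the chain.* Take a $\delta$-chain from $M_n$ to $N_n$, and apply the single word $w=w_{M_n}$ to all its triples $\widehat Z$. For small $\delta$ and large $n$, the results are uniformly close to $\Omega$.

By $(\ast)$, consecutive results are joined by boundedly many arbitrarily small polynomial moves, up to the changes modulo $1-C$ allowed in Lemma 13. The same holds for $w\widehat N_n$ and $w_{N_n}\widehat N_n$, because corresponding multipliers of the two words have the same limit.

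Separate each multiplier into its positive and negative parts. All intermediate triples are close to $\Omega$, hence admissible. By Lemma 13, the conjugacy class is the same throughout. ■

By Lemma 9, $M_n$ and $N_n$ present shifts conjugate to $X_M$ and $X_N$. This proves Theorem 8, and with it Theorem 1.

## 1.6 Comparison with Other Results

### 1.6.1 Statements

Cortes, Mohri and Weston (2007) study the recovery of a string from its counts of one fixed order. Theorem 1 concerns all orders together, and determines which pairs of irreducible finite-type languages admit an exact, invertible, length-preserving hypothesis. It asserts that a conjugacy exists. As the example of Section 1.1 shows, the given mapping need not be one.

Boyle (1983) and Boyle and Tomiyama (1998) derive flip conjugacy from an orbit equivalence with bounded time displacement. No such bound is assumed here. Boyle and Handelman (1996) prove that ordered cohomology without its unit classifies irreducible shifts of finite type up to flow equivalence. Theorem 1 identifies exactly what the unit adds. The duality between ordered cohomology and periodic orbits is developed by Kim, Roush and Williams (2001), and the orbit equivalence problem is discussed by Boyle (2008).

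The situation is very different for minimal Cantor systems, where an orbit equivalence class can contain many flip conjugacy classes (Giordano et al., 1995).

### 1.6.2 Techniques

Several of the tools used have earlier sources.

- Polynomial presentations and positive moves belong to the positive K-theory framework of Boyle and Wagoner (2004).
- Removing periodic orbits from loop graphs follows Boyle, Buzzi and Gómez (2006), who obtain almost isomorphisms in this way.
- Absorbing negative coefficients by a subsystem of large entropy is in the spirit of Boyle and Handelman (1991) and Kim, Ormes and Roush (2000).
- Connecting positive matrices by small steps recalls the path method of Boyle, Kim and Roush (2013), which works over dense subrings of $\mathbb R$.

Algebraic equivalence of matrices does not by itself imply conjugacy (Kim and Roush, 1999), and Wagoner (2000) expressed an obstruction in $K_2$ of the dual numbers. The discrepancy is an invariant of that kind. Two new steps complete the argument. The generic determinant forces the discrepancy to vanish at the short periods, where circular strings may be missing. The rounding and absorption arguments of Section 1.5 then show that no further obstruction remains.

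## 1.7 Conclusion

We showed that, for irreducible shifts of finite type, three relations all coincide with flip conjugacy: invertible length-preserving linear translation of n-gram counts, orbit equivalence, and isomorphism of unital ordered cohomology.

The proof gives no bound on the window size of the resulting code, and it does not treat approximate linearity or reducible shifts. It also leaves open whether the code can always be chosen to reproduce the counts of the given mapping up to a prescribed order.
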